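# The Value of Training on the Beam: Tight Capacity Laws for Tree Models on Random Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree models retrieve a few of $M$ targets by running beam search over trained node-wise scorers. Zhuo et al. (2020) proposed two ways to align training with this search: better pseudo targets, and training each node on the observations whose beam visits it. Their theory assumes sufficient capacity and supports the first. Their experiments credit most of the gain to the second.

We determine what the second is worth when each node stores $P$ bits, the beam size is $k$, and targets with i.i.d. features occupy a complete binary tree chosen independently of them. We measure a model by its *reach*, the effective number of targets it serves. Call training *beam-oblivious* if all nodes of a level are fitted by the same rule, each from its own subtree. Without shared parameters, every such procedure has reach at most $\exp(O(\sqrt{\log M\,\log(kP\log M)}))$, whatever its pseudo targets, loss and architecture. The square root in this exponent cannot be removed. Unrestricted training has reach at most $4\sqrt{kMP}$, and on a simple data model, training on the beam attains the best possible order. On that model, two bits per node trained on the beam give zero regret with high probability, while every beam-oblivious model with $kP\le M^{1/17}$ has regret tending to one.

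## 1. Introduction

Large retrieval systems cannot afford to score every target. Probabilistic label trees (PLTs) and tree-based deep models (TDMs) place the targets at the leaves of a tree and use beam search to visit a few nodes per level (Jasinska et al., 2016; Zhu et al., 2018).

Zhuo et al. (2020) identified two defects in the usual training of these models. The pseudo targets do not rank subtrees by their best leaf, and the nodes used in training differ from those visited in testing. Their algorithm, OTM, changes both. Its guarantee explains the new pseudo targets, but it requires sufficient capacity and positive training weight on *every* node. Restricting training to the beam therefore falls outside the guarantee.

Their ablation points the other way. On Amazon Books, the strongest baseline has Recall@200 of 12.60%. The new pseudo targets alone give 13.68%, training on the beam alone gives 16.17%, and both together give 16.36%. This raises two questions about scorers of finite capacity. Could a better pseudo target replace training on the beam? And how much can any training procedure achieve?

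We answer both for random trees, the setting of their toy and synthetic experiments. We assume that target features are i.i.d. and independent of the tree, and that each target is relevant to at most a fraction $q$ of the observations. The reach is the expected number of relevant targets retrieved, divided by $q$. Each node stores $P$ bits, and $S$ further bits are shared.

- **No pseudo target replaces the beam.** Suppose all nodes of a level are fitted by a common rule, each from its own subtree, and $kP=M^{o(1)}$. Then the reach is at most $(S+1)M^{o(1)}$. This holds even if the exact optimal pseudo targets are supplied (Theorem 1). We also give nearly matching constructions (Theorem 2).
- **The optimum follows a square-root law.** Every procedure has reach at most $4\sqrt{kMP}+S$ (Theorem 3). For $S=0$, a procedure that trains on the beam attains the optimal order when relevance means sharing a topic (Theorem 4).
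- **The gap decides whether retrieval works.** On topic data, and on a scaled version of the Gaussian benchmark of Zhuo et al., precision tends to one with beam-aware linear scorers and to zero with every beam-oblivious procedure of subpolynomial capacity and beam size (Corollary 1 and Theorem 5).

## 2. Related Work

**Tree Models:** PLTs have regret bounds for probability estimation (Wydmuch et al., 2018). Zhuo et al. (2020) showed that such guarantees do not survive beam search and that max-heap scorers are optimal. Liu et al. (2024) obtained such scorers through rectified labels and proved generalization bounds. Wu et al. (2025) analyzed the failure of marginal prefix scores in generative retrieval. For greedy search, consistent bottom-up training goes back to the filter tree (Beygelzimer et al., 2009). These analyses concern which function a node should estimate and how accurately. The limitation we prove persists for every choice of that function and with unlimited data.

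**Beam Search in Training:** Training on the states that a search visits has a long history (Daumé III & Marcu, 2005; Ross et al., 2011; Negrinho et al., 2018). It appears as matcher-aware negatives in extreme classification (Yu et al., 2022) and as survival objectives in generative recommendation (Chen et al., 2027). Its usual justification is the control of compounding errors. We study a different benefit: a node can spend its capacity on the observations that reach it. We know of no earlier bound that covers all subtree-wise training rules. Our positive algorithm adapts the idea of partitioning the inputs and then assigning targets to the parts (Weston et al., 2013).

**Lower Bounds with Advice:** Our main proof borrows three ideas. Replacing advice by a small exceptional set is in the spirit of presampling (Unruh, 2007). Hiding a random subset of the input to remove interference between probes comes from compression arguments for function inversion (De et al., 2010). The exceptional set itself is built from the first-order condition for log-optimal portfolios (Cover & Thomas, 2006, Ch. 16). We prove everything we need from these ideas.

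## 3. Preliminaries

### 3.1 Problem Definition

Let $\mathcal T$ be the complete binary tree of height $H$, and identify the $M=2^H$ targets with its leaves. *Levels* are counted from the root and *heights* from the leaves.

Target $j$ has a feature $w_j$, and the features are i.i.d. This models a random tree, or any tree chosen independently of the features. For an observation $x\sim p$, the label $y_j\in\{0,1\}$ has mean $\eta_j(x)=\eta(x,w_j)$. We assume

$$\mathbb E_{x\sim p}\,\eta(x,w)\le q\qquad\text{for every }w. \tag{1}$$

A learner receives a shared variable $\omega$ and one *record* $D_j$ per target. The variable $\omega$ is independent of the features and holds the training observations and common random seeds. The record $D_j$ holds $w_j$, the training labels of target $j$, and private seeds. We assume that the records are i.i.d. given $\omega$. This holds, for example, when labels are conditionally independent. Since records contain the features, the model includes the limit of infinite data.

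Our running example is **topic data**. Here $Q$ is a power of two, $x$ and the $w_j$ are uniform on $\{\pm1\}^{\log_2Q}$, and $y_j=\mathbb I(x=w_j)$. We take $q=1/Q$.

### 3.2 Tree Models

A tree model has *capacity* $(P,S)$, with $P\ge1$, if each internal node $n$ stores a $P$-bit word $\theta_n$ and all nodes share an $S$-bit word $\psi$. The word $\theta_n$ holds the parameters of the scorers $g(x,n')$ of the two children $n'$ of $n$. The architecture that turns words into scores is arbitrary, but it is fixed before the records are seen.

#### 3.2.1 Training of Tree Models

PLTs and TDMs fit $g(x,n)$ to the pseudo target $z_n$, which indicates whether some leaf below $n$ is relevant. OTM uses $\hat z_n(x;g)$, the label of the leaf reached by greedy descent from $n$ under the current scorers $g$. It updates the scorers using the loss

$$L_g(x,y;g')=\sum_{h=1}^H\ \sum_{n\in\tilde{\mathcal B}_h(x;g)}\ell_{\rm BCE}\big(\hat z_n(x;g),\,g'(x,n)\big). \tag{2}$$

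Here $\ell_{\rm BCE}$ is the logistic loss and $\tilde{\mathcal B}_h$ is the set of children of the beam at level $h-1$. The variant OTM(-BS) keeps $\hat z_n$ but samples nodes as TDMs do.

#### 3.2.2 Testing of Tree Models

A *search of width $k$* starts from $\mathcal B_0(x)=\{\text{root}\}$. It chooses a set $\mathcal B_{h+1}(x)$ of at most $k$ children of $\mathcal B_h(x)$, as a function of $x$, $\psi$ and the words of the nodes in $\mathcal B_0(x),\dots,\mathcal B_h(x)$. *Ordinary beam search* keeps the $k$ highest-scoring children and breaks ties by a fixed order on the nodes. Path-product scores, as in PLTs, also give a search of width $k$.

The **reach** of a procedure is

$$R=\frac1q\,\mathbb E\sum_{j\in\mathcal B_H(x)}\eta_j(x), \tag{3}$$

with the expectation over features, training and the test observation. By (1), $R\le M$.

The expected Precision@$k$ equals $qR/k$. For $m\le k$, the expected Precision@$m$ is at most $qR/m$. The regret is the difference between the mean of the $m$ largest $\eta_j(x)$ and Precision@$m$, averaged over $x$. On topic data with $k=1$, $R$ is the expected number of topics answered correctly.

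## 4. Main Contributions

We first isolate the class of procedures that ignore the beam. We then bound their reach. Finally, we find the optimal reach of all procedures and attain it by training on the beam.

### 4.1 Understanding the Role of the Beam

Consider topic data with $k=1$ and $Q$ somewhat smaller than $\sqrt M$. Each node at level $\log_2Q$ has targets of nearly all topics below it. The upper levels can therefore send each topic to a node of its own, and the subtree below only has to lead to one suitable leaf.

For this to work, the subtree must know *which* topic it will receive. Its targets and labels do not contain that information. The beam does.

**Definition 1 (Beam-Oblivious Training).** A procedure is *beam-oblivious* if there are maps $A_1,\dots,A_H$ such that every node $n$ of height $t$ receives the word

$$\theta_n=A_t\big(\omega,\ \psi,\ \text{the records below }n\text{ from left to right}\big).$$

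The shared word $\psi$ may be any function of $\omega$ and all the records.

The maps may be computationally unbounded, and they may inspect everything learned below $n$. With node-specific parameters and independent negative sampling, the definition covers PLTs, TDMs, filter trees and OTM(-BS), as detailed in Supplement A. It excludes rules that use the position of $n$ or the words of its ancestors, from which a node could infer the observations that reach it.

### 4.2 The Limit of Beam-Oblivious Training

**Theorem 1 (Reach of Beam-Oblivious Training).** *In the setting of Section 3, consider any beam-oblivious procedure of capacity $(P,S)$ and any search of width $k$. For every integer $s\ge1$,*

$$R\le(2^s+S)\,\big(44\,kPs^2\big)^{\lceil H/s\rceil}. \tag{4}$$

*In particular, $R\le(S+1)\exp\big(O(\sqrt{H\log(kPH)})\big)$.*

The model stores about $MP$ node-specific bits, yet they contribute very little. Suppose $k$ and $P$ are polylogarithmic in $M$ and $S=M^{\gamma}$ for a constant $\gamma\in(0,1)$. Taking $s=\lceil\gamma H\rceil$ gives $R\le S\cdot\mathrm{polylog}(M)$.

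The proof bounds the number of targets that a subtree can serve on a set $C$ of observations by a multiple of $W(C)$, for a measure $W$. Nodes of equal height share the same $W$, so dividing the observations among them gains nothing. Each new word can serve a few exceptional targets. These exceptions arise independently at different nodes, and after $s$ levels they can be absorbed into a new common measure.

One might expect the true limit to be polylogarithmic. It is not, and in one regime we identify the exponent including its constant.

**Theorem 2 (Tightness).** *Let $S=0$ and $H\to\infty$.*

*(a) Let $k=M^{o(1)}$ be a power of two. There is a beam-oblivious procedure with $P=2$, linear scorers and ordinary beam search whose expected Precision@$k$ tends to one on topic data with*
$$\log_2Q=(1-o(1))\sqrt{2H}.$$

*(b) Let $k=1$, $\log H=o(\log P)$ and $\log P=o(H)$. Every beam-oblivious procedure satisfies*
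$$\log_2R\le(1+o(1))\sqrt{2H\log_2P}.$$
*On suitable topic data, some beam-oblivious procedure with a general search of width one attains this exponent.*

### 4.3 Learning Tree Models of Optimal Reach

Unrestricted training also has a limit, which comes from the middle of the tree. The first $h$ levels can memorize about $2^hP$ targets, and about $kM/2^h$ more pass through them by chance.

**Theorem 3 (Square-Root Law).** *In the setting of Section 3, every procedure of capacity $(P,S)$ with a search of width $k$ satisfies*
$$R\le4\sqrt{kMP}+S.$$

**Remark 1.** Theorems 1 and 3 extend to partly informative trees. Suppose the $J$ subtrees at some level are clusters. Given $\omega$, let the records be independent, and identically distributed only within each cluster. Then (4) holds with $J2^s$ in place of $2^s$, and Theorem 3 holds with $JM$ in place of $M$.

The following algorithm attains the square-root law. It assumes that $k=2^\kappa$ and that the coordinates of $x$ are almost surely nonzero.

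> **Algorithm 1: Training on a Frozen Beam**
>
> **Input:** a routing depth $r$ with $h=\kappa+r\le H$, a map from observations to $B$ buckets, and a threshold $\vartheta>0$.
>
> 1. Fix the scorers of the first $h$ levels. On levels $1,\dots,\kappa$ the score is $1$. On level $\kappa+i$, left children score $-x_i$ and right children score $x_i$.
> 2. For each leaf $j$ and bucket $\beta$, compute the mean of $y_j$ over the observations in $\beta$ whose beam $\mathcal B_h(x)$ contains the ancestor of $j$. Call $j$ *good for $\beta$* if this mean is at least $\vartheta$.
> 3. Below level $h$, set $g(x,n)=1$ if the subtree of $n$ has a leaf that is good for the bucket of $x$. Otherwise set $g(x,n)=-1$.

Step 3 is a thresholded max-heap fitted on the beam. The model has capacity $(2B,0)$, and its scorers are linear in $x$ and the one-hot encoding of the bucket. We analyze it with exact conditional means in Step 2.

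**Theorem 4 (Training on the Beam Is Optimal).** *Consider topic data. Let $k$ and $P\ge2$ be powers of two with $kQ\le M$, and put $B=\min\{P/2,Q\}$ and $u=MB/(kQ^2)$. Under ordinary beam search, suitable inputs to Algorithm 1 give each of the following.*

*(a) The reach satisfies $R\ge\frac15\min\{kQ,\sqrt{kMP}\}$.*

*(b) The expected Precision@$k$ is at least $1-e^{-u}$. With probability at least $1-kQe^{-u}$, the model $g$ has zero regret and is a fixed point of OTM, in the sense that $g$ minimizes $L_g(x,y;\cdot)$ on every instance among scorers with values in $[-1,1]$.*

Precision is at most one, so $R\le kQ$ on topic data. Part (a) and Theorem 3 therefore determine the optimal reach for $S=0$ up to an absolute constant. In part (b), any training set that contains every topic gives the exact means.

**Corollary 1 (Separation).** *Consider topic data where $Q$ is the largest power of two not exceeding $\sqrt{M/H}$, and let $H\to\infty$.*

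- *With $k=1$, $P=2$ and $S=0$, Algorithm 1 has zero regret with probability $1-o(1)$.*
- *Every beam-oblivious procedure with $kP\le M^{1/17}$ and $S\le M^{1/4}$ has expected Precision@$m$ at most $M^{-1/68+o(1)}$, and expected regret $1-o(1)$, for every $m\le k$.*

Thus a very small class contains an optimal model, and training on the beam finds it. No beam-oblivious rule comes close, even with polynomially larger scorers or beams.

## 5. Analysis of the Synthetic Benchmark

The synthetic benchmark of Zhuo et al. (2020) uses Gaussian observations and features, logistic relevance with a negative bias, a random binary tree and linear scorers. The separation persists when its dimension and bias grow with $H$.

**Theorem 5.** *Let $x$ and the $w_j$ be standard Gaussian vectors in $\mathbb R^H$, and let*
$$\eta(x,w)=\frac1{1+\exp(cH-w^\top x)},\qquad 0<c<\sqrt{(\ln2)/\pi}\approx0.4697,$$
*with $c$ fixed. Let $k=M^{o(1)}$ be a power of two, and let $H\to\infty$. With $P=2$ and suitable inputs, Algorithm 1 has expected Precision@$k$ tending to one. Every beam-oblivious procedure with $P,S\le M^{o(1)}$ has expected Precision@$k$ tending to zero.*

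The original experiment has dimension 10, $M=1000$ and bias $-5$. This corresponds to $c\approx0.5$, slightly outside our range. The theorem is asymptotic and does not predict the numbers reported there.

## 6. Conclusions and Future Work

On random trees with subpolynomial capacity and beam size, beam-oblivious training serves only $M^{o(1)}$ targets, whatever pseudo targets it uses. Training on the beam can serve on the order of $\sqrt{kMP}$ targets, which is optimal without shared parameters. In this setting, beam-aware sampling provides something that no pseudo target can.

Our results have three limits. The constants in (4) make the separation asymptotic. The upper bounds do not apply to trees learned all the way down to the leaves. Finally, we exhibit an optimal fixed point of OTM but do not prove that its iteration converges there. Convergence from a random initialization is a natural next question.

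---

# Supplementary Material

Section A explains which procedures are beam-oblivious. Section B contains all proofs.

## A. Examples of Beam-Oblivious Procedures

Suppose each scorer has its own parameters, which are initialized i.i.d. and updated from their own gradients. Suppose also that each negative node is sampled independently, with a probability that depends only on its level. The seeds used by a node can be stored in the record of its leftmost leaf.

**PLTs:** The children of $n$ are trained on the instances with $z_n=1$. Both this selection and their pseudo targets are determined by the labels below $n$.

**TDMs:** The training instances and pseudo targets of a node are determined by the labels below it and its seeds.

**OTM(-BS) and Filter Trees:** The pseudo targets and instance selection also depend on the current scorers of descendants. By induction on height, the entire training trajectory of $\theta_n$ is a function of $\omega$ and the records below $n$. No convergence assumption is needed.

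**Exact Optimal Pseudo Targets:** The function $x\mapsto\max_{j\text{ below }n}\eta_j(x)$ is determined by the features below $n$. Fitting it by any common rule is beam-oblivious.

A model with a shared network is covered when, given the final shared parameters, each word is determined by its subtree through a common rule. One example is a final node-wise refit with the network frozen. A loss that couples different subtrees directly, such as a softmax over a whole level, need not be covered.

## B. Detailed Derivations

### B.1 Reduction to Keys

All our upper bounds are uniform in $\omega$, so we condition on it. Given the records, draw independently for each target a *key* $x_j$ with

$$\Pr(x_j\in A\mid D_j)=\frac1q\int_A\eta(x,w_j)\,p(dx),$$

and let $x_j=\bot$ with the remaining probability. This is possible by (1). Call $j$ *found* if $x_j\ne\bot$ and $j\in\mathcal B_H(x_j)$. The trained model is a function of the records, so **the expected number of found targets is $R$**. This argument uses no relation between $\eta$ and the training labels.

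A *strategy* on a subtree is a deterministic rule for a single search. It starts at the root of the subtree and chooses each next beam, of at most $k$ children of the current beam, from the words it has seen. Beams may become empty. There are finitely many strategies.

Now fix a value of $\psi$ and compute all words from it by Definition 1. Replace each key other than $\bot$ by the strategy that the search uses on it. Keys then lie in $\mathcal K\cup\{\bot\}$ for a finite set $\mathcal K$. The *labeling* of a subtree consists of its keys and words. It takes finitely many values, and **the labelings of subtrees of equal height are i.i.d.**

A *plan* $\sigma$ on a subtree consists of a set $\operatorname{dom}\sigma\subseteq\mathcal K$ and a strategy $\sigma(x)$ for each $x$ in that set. Let $F(\sigma)$ count the leaves $j$ such that $x_j\in\operatorname{dom}\sigma$ and $\sigma(x_j)$ outputs $j$.

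All measures below are nonnegative measures on $\mathcal K$, and $|W|$ denotes total mass. For a deterministic measure $W$, call a node **$(\lambda,W)$-bounded** if every plan on its subtree satisfies

$$\mathbb E\,e^{\lambda F(\sigma)}\le e^{W(\operatorname{dom}\sigma)}. \tag{5}$$

### B.2 Replacing a Word by Exceptional Keys

Conditioning on a word can inflate an exponential moment. The first lemma removes this inflation at the cost of a small random measure.

**Lemma 1.** *Let $T$ be a random variable with finitely many values. Let $\tau$ range over all partial maps from $\mathcal K$ to a finite set. Let $\Phi$ and $G_\tau$ be measures determined by $T$, where $G_\tau$ is supported on $\operatorname{dom}\tau$ and $G_\tau(\{x\})$ depends on $\tau$ only through $\tau(x)$. Suppose $\lambda,\varepsilon>0$ and*

$$\mathbb E\exp\big((\lambda+\varepsilon)|G_\tau|-\Phi(\operatorname{dom}\tau)\big)\le\rho\qquad\text{for all }\tau.$$

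*Then from $T$ and fresh randomness one can draw a measure $\xi$, with finitely many possible values, such that*

$$\mathbb E\exp\big(\lambda|G_\tau|-(\Phi+\lambda\xi)(\operatorname{dom}\tau)\big)\le1\quad\text{for all }\tau,\qquad\mathbb E\,e^{\varepsilon|\xi|/2}\le\sqrt\rho.$$

*Proof.* Put $e_\tau=\exp(\lambda|G_\tau|-\Phi(\operatorname{dom}\tau))>0$. Choose a probability vector $\pi$ that maximizes $\mathbb E\ln Z$, where $Z=\sum_\tau\pi_\tau e_\tau$. The derivative towards each vertex of the simplex is nonpositive, so

$$\mathbb E[e_\tau/Z]\le1\qquad\text{for all }\tau. \tag{6}$$

The empty map gives $\mathbb E[1/Z]\le1$. Given $T$, draw $\tau^*=\tau'$ with probability $\pi_{\tau'}e_{\tau'}/Z$, and set $\xi=G_{\tau^*}$.

Fix $\tau$ with domain $C$. Let $\tau\triangleleft\tau'$ agree with $\tau$ on $C$ and with $\tau'$ elsewhere. Since $\Phi\ge0$,

$$e_{\tau\triangleleft\tau'}\ge e_\tau\,e_{\tau'}\,e^{-\lambda G_{\tau'}(C)}.$$

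Together with (6), this gives

$$\mathbb E\big[e_\tau e^{-\lambda\xi(C)}\big]=\sum_{\tau'}\pi_{\tau'}\,\mathbb E\frac{e_\tau e_{\tau'}e^{-\lambda G_{\tau'}(C)}}{Z}\le\sum_{\tau'}\pi_{\tau'}\,\mathbb E\frac{e_{\tau\triangleleft\tau'}}{Z}\le1.$$

For the second claim, the hypothesis gives

$$\mathbb E\big[Ze^{\varepsilon|\xi|}\big]=\sum_{\tau'}\pi_{\tau'}\,\mathbb E\big[e_{\tau'}e^{\varepsilon|G_{\tau'}|}\big]\le\rho.$$

By Cauchy–Schwarz, $\mathbb E\,e^{\varepsilon|\xi|/2}\le\big(\mathbb E[Ze^{\varepsilon|\xi|}]\;\mathbb E[1/Z]\big)^{1/2}\le\sqrt\rho$. ∎

### B.3 Climbing Several Levels

**Lemma 2.** *Let $1\le r\le s$, and put $L=44kPs^2$ and $\zeta=1/(8Ps^2)$. Let $a$ have height $t+r$, and suppose that below $a$ the subtrees of each height have independent labelings. If all descendants of $a$ at height $t$ are $(\lambda,W)$-bounded, then $a$ is $(\lambda/L,\ \zeta W+V)$-bounded for some deterministic measure $V$ with $|V|\le2^r/4$.*

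*Proof.* Call the descendants of $a$ at height $t$ *base nodes*.

**Step 1: Hiding base nodes.** Mark each base node as *hidden* with probability $1/k$, independently of everything else. For a node $n$ of height $t+i$ in the subtree of $a$, define its *view* $U_n$ to consist of:

- the marks of the base nodes in its subtree;
- the labelings of the subtrees of those base nodes that are not hidden;
- the words in its subtree at heights $t+1,\dots,t+i$.

A *local plan* $\tau$ at $n$ is a partial map. To each key in its domain it assigns one base node in the subtree of $n$ and a strategy starting there. If the assigned base node is hidden, let $G_\tau(\{x\})$ be the number of leaves with key $x$ that this strategy outputs. Otherwise let it be zero.

**Step 2: Absorbing the words.** Put $\varepsilon=\lambda/(2s)$ and $\lambda_i=\lambda-i\varepsilon$, so that $\lambda_i\ge\lambda/2$ for $i\le r$. Working upwards, we construct a random measure $\xi_c$ for each node $c$ of height $t+1,\dots,t+r$. Write

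$$\Phi_n=W+\lambda\sum_c\xi_c,$$

where the sum is over such nodes in the subtree of $n$, including $n$. We maintain two properties. For every $n$ of height $t+i$ and every local plan $\tau$ at $n$,

$$\mathbb E\big[\exp\big(\lambda_i|G_\tau|-\Phi_n(\operatorname{dom}\tau)\big)\ \big|\ U_n\big]\le1, \tag{7}$$

and for every $c$,

$$\mathbb E\,e^{\varepsilon|\xi_c|/2}\le2^{P/2}. \tag{8}$$

Let $T_n$ collect the labeling, marks and measures $\xi_c$ in the subtree of $n$. Each $\xi_c$ will be drawn from data in its own subtree and fresh randomness. Hence the $T_n$ of equal height are independent.

For $i=0$, (7) is the hypothesis (5) if $n$ is hidden. It is trivial otherwise.

Now let $i\ge1$, and let $n'$ and $n''$ be the children of $n$. A local plan $\tau$ at $n$ splits into local plans $\tau'$ and $\tau''$ at the children, with **disjoint** domains. Let $\Phi_n^-$ be $\Phi_n$ without the term $\lambda\xi_n$. Both children use the **same** measure $W$, so

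$$\Phi_n^-(\operatorname{dom}\tau)\ge\Phi_{n'}(\operatorname{dom}\tau')+\Phi_{n''}(\operatorname{dom}\tau'').$$

The variables $T_{n'}$ and $T_{n''}$ remain independent given their views. Multiplying (7) for the two children yields

$$\mathbb E\big[\exp\big(\lambda_{i-1}|G_\tau|-\Phi_n^-(\operatorname{dom}\tau)\big)\ \big|\ U_{n'},U_{n''}\big]\le1.$$

We have $U_n=(U_{n'},U_{n''},\theta_n)$. Conditioning also on $\theta_n$ bounds the expectation by $\rho(U_n)$, the reciprocal of the conditional probability of the observed word given $(U_{n'},U_{n''})$. There are at most $2^P$ words, so $\mathbb E\rho(U_n)\le2^P$.

For each value of $U_n$, apply Lemma 1 to the conditional law of $(T_{n'},T_{n''},\theta_n)$, with parameters $\lambda_i$, $\varepsilon$ and $\Phi_n^-$. This defines $\xi_n$. Property (7) follows because $\lambda_i\le\lambda$. Property (8) follows from $\mathbb E\sqrt{\rho(U_n)}\le2^{P/2}$.

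**Step 3: Turning a plan into a local plan.** Fix a plan $\sigma$ at $a$ with domain $C$. For $x\in C$, the view $U_a$ determines the beam of $\sigma(x)$ at height $t$.

If that beam contains exactly one hidden node, assign $x$ to that node. The subtrees of the other beam nodes are known from $U_a$. Continuing $\sigma(x)$ and restricting its beams to the hidden subtree therefore defines a strategy there. Leave all other keys unassigned.

This gives a local plan $\tau$, determined by $U_a$, with $\operatorname{dom}\tau\subseteq C$. Since (7) is conditional on $U_a$, it applies to $\tau$. Let $Y_i$ be the sum of $\xi_c(C)$ over the nodes $c$ of height $t+i$. Then

$$\mathbb E\,e^{X_0}\le1,\qquad X_0=\frac\lambda2|G_\tau|-W(C)-\lambda\sum_{i=1}^rY_i. \tag{9}$$

Consider a leaf counted by $F(\sigma)$. The beam of its key at height $t$ has at most $k$ nodes, one of which is its ancestor. The leaf is counted by $G_\tau$ whenever this ancestor is the only hidden node in that beam. Hence

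$$\mathbb E\big[\,|G_\tau|\ \big|\ \text{labeling}\,\big]\ge\frac1k\Big(1-\frac1k\Big)^{k-1}F(\sigma)\ge\frac{F(\sigma)}{ek}. \tag{10}$$

**Step 4: Averaging the exceptional measures.** Put $\alpha=\varepsilon/(2P)=\lambda/(4Ps)$. By (8) and Jensen's inequality, $\mathbb E\,e^{\alpha|\xi_c|}\le\sqrt2$. Define a deterministic measure, which does not depend on $\sigma$, by

$$V_c(A)=\mathbb E\Big[\frac{\xi_c(A)}{|\xi_c|}\big(e^{\alpha|\xi_c|}-1\big)\Big].$$

The integrand is taken to be zero when $\xi_c=0$. Then $|V_c|\le1/2$, and convexity of the exponential gives

$$\mathbb E\,e^{\alpha\xi_c(C)}\le1+V_c(C)\le e^{V_c(C)}.$$

Let $V^{(i)}$ be the sum of the $V_c$ at height $t+i$, so that $|V^{(i)}|\le2^{r-i}/2$. Independence within a height yields

$$\mathbb E\,e^{X_i}\le1,\qquad X_i=\alpha Y_i-V^{(i)}(C). \tag{11}$$

Give $X_0$ weight $\zeta$ and each other $X_i$ weight $1/(2s)$. These weights sum to at most one; put the remaining weight on $0$. By convexity, (9) and (11) imply

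$$\mathbb E\exp\Big(\zeta X_0+\frac1{2s}\sum_{i=1}^rX_i\Big)\le1.$$

The $Y_i$ cancel, because $\zeta\lambda=\alpha/(2s)$. With $V=\frac1{2s}\sum_iV^{(i)}$, we have $|V|\le2^r/4$ and

$$\mathbb E\exp\big(\zeta\lambda|G_\tau|/2\big)\le\exp\big(\zeta W(C)+V(C)\big).$$

Finally, apply Jensen's inequality given the labeling, together with (10). The left side is at least $\mathbb E\exp\big(\lambda F(\sigma)/(16ekPs^2)\big)$. Since $16e<44$, the lemma follows. ∎

### B.4 Proof of Theorem 1

Fix $\psi$. Let $\nu$ be the law of a key, restricted to $\mathcal K$. Every leaf is $(1,W_0)$-bounded with $W_0=(e-1)\nu$, and $|W_0|\le2\le2^s$.

Divide the $H$ levels into $\lceil H/s\rceil$ groups of at most $s$ levels, and apply Lemma 2 to each group in turn. Boundedness depends only on the law of a labeling, so the new measure is valid for *all* nodes of the new height. Its mass is at most $2^s/8+2^s/4\le2^s$.

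Let $F_\psi$ be the number of found targets for this value of $\psi$. With $\lambda=L^{-\lceil H/s\rceil}$, we obtain $\mathbb E\,e^{\lambda F_\psi}\le\exp(2^s)$. The learner chooses among $2^S$ values of $\psi$, so

$$\lambda R\le\lambda\,\mathbb E\max_\psi F_\psi\le\ln\sum_\psi\mathbb E\,e^{\lambda F_\psi}\le2^s+S.$$

This is (4).

For the last claim, let $\ell=\log_2(44kPH^2)$. If $\ell\le H$, take $s=\lceil\sqrt{H\ell}\,\rceil$ to get $R\le(S+1)2^{2\sqrt{H\ell}+\ell+1}$. If $\ell>H$, use $R\le M\le2^{\sqrt{H\ell}}$. ∎

### B.5 Proof of Theorem 2

Say that a node *serves* a prefix if the search started at that node ends at a relevant leaf for every topic with that prefix. In both constructions, each node designates at most one prefix that it serves, using only its own records. A leaf designates its topic.

The constructions proceed upwards in stages $\ell=r,\dots,1$, where $r$ is the length of a topic. At the start of stage $\ell$ they satisfy this invariant:

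> Each node of the current height designates a prefix of length $\ell$ with probability at least $1/2$. Given that it does, the prefix is uniform.

Nodes of equal height are independent.

**Part (a).** At the first height of stage $\ell$, a node checks whether its children designate prefixes that differ exactly in the last sign. If so, it routes according to $x_\ell$ and designates their common prefix. This happens with probability at least $2^{-\ell-2}$, and the common prefix is uniform.

At each of the next $\ell+2$ heights, a node *copies*. It selects its leftmost child with a designated prefix, inherits that prefix and routes all observations to that child. A node without a prefix routes left. Copying preserves uniformity and raises the probability of having a prefix to at least

$$1-\big(1-2^{-\ell-2}\big)^{2^{\ell+2}}\ge\frac12.$$

This restores the invariant.

The stages use $r(r+7)/2$ heights. Choose the largest $r$ with

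$$r(r+7)/2+\lceil\log_2H\rceil\le H-\log_2k,$$

so that $r=(1-o(1))\sqrt{2H}$, and copy at all remaining heights. Each node at level $\log_2k$ then serves all $Q=2^r$ topics with probability at least $1-2^{-H}$.

Each node uses one of four routing rules, so $P=2$. Implement them by giving the two children opposite scores, $\pm1$ or $\pm x_\ell$. Beam search keeps all $k$ nodes at level $\log_2k$. Afterwards each beam node has exactly one child of positive score, so the search performs $k$ greedy descents. Its expected precision is at least $1-2^{-H}$.

**Part (b), construction.** Let $B$ be the largest power of two not exceeding $P/H$, and view topics as strings in $[B]^r$. Stage $\ell$ uses $d_\ell=(\ell+1)\log_2B+2$ heights.

A node at the top of the stage draws a uniform prefix of length $\ell-1$ from a private seed. It designates this prefix if each of the $B$ extensions is designated by one of its $2^{d_\ell}$ descendants at the bottom of the stage. In that case it stores a pointer to one such descendant for each extension, using at most $BH\le P$ bits. The search reads $x_\ell$ and follows the corresponding pointer.

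The failure probability is the same for every drawn prefix, and it is at most

$$B\exp\big(-2^{d_\ell}B^{-\ell}/2\big)=Be^{-2B}=o(1).$$

So the invariant holds. Choose the largest $r$ with

$$\sum_{\ell=1}^rd_\ell=\tfrac12r(r+3)\log_2B+2r\le H,$$

and route left at the remaining heights. Then $R=(1-o(1))Q$, and

$$\log_2Q=r\log_2B=(1+o(1))\sqrt{2H\log_2P}.$$

**Part (b), upper bound.** Use Lemma 2 with $s=H$ and groups of decreasing length. Here $L=44PH^2$ and $\zeta L\le6$. Put $b=\lceil\log_2L\rceil=(1+o(1))\log_2P$.

Let $N$ be the least integer with $bN(N+1)/2\ge H$, so that $N=(1+o(1))\sqrt{2H/b}$. From the bottom, divide the levels into at most $N$ groups, the $i$-th of length $r_i\le(N+1-i)b$.

Let $W_i$ be the measure after $i$ groups, and put $v_i=L^i|W_i|$. Then $v_0\le2$ and

$$v_i\le6v_{i-1}+2^{r_i}L^i\le6v_{i-1}+2^{(N+1)b}.$$

By Jensen's inequality, $R$ is at most the last $v_i$. Hence $R\le6^N(N+2)2^{(N+1)b}$. Both $b$ and $N$ tend to infinity, so $\log_2R\le(1+o(1))\sqrt{2Hb}$. ∎

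### B.6 Proof of Theorem 3 and Remark 1

Use the original keys of Section B.1. The beam at level $h$ is determined by $\psi$ and the words above that level, which together have at most $2^hP+S$ bits.

Fix values for these bits. Let $I_j$ indicate that $x_j\ne\bot$ and that $\mathcal B_h(x_j)$ contains the ancestor of $j$. The $I_j$ are independent. The keys have a common law and each beam covers at most $kM/2^h$ leaves, so $\sum_j\mathbb EI_j\le kM/2^h$. Therefore

$$\mathbb E\exp\Big(\sum_jI_j\Big)\le\exp\big((e-1)kM/2^h\big).$$

The number of found targets is at most the maximum of $\sum_jI_j$ over all values of the bits. As in Section B.4,

$$R\le(e-1)\frac{kM}{2^h}+(2^hP+S)\ln2.$$

If $kP\ge M$, the theorem follows from $R\le M$. Otherwise $A=\sqrt{kM/P}$ lies in $[1,M]$, and we can choose $h\le H$ with $A\le2^h<2A$. The theorem follows because $e-1+2\ln2<4$. ∎

For Remark 1, the keys have at most $J$ distinct laws. Bounding each law by their sum gives $\sum_j\mathbb EI_j\le JkM/2^h$, so the argument above applies with $Jk$ in place of $k$.

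In Section B.4, the labelings of each height are still independent and have at most $J$ distinct laws. Let $W_0$ be $e-1$ times the sum of the key laws. After each group, add to $\zeta W$ one measure $V$ for each law. The resulting measure is valid for all nodes of that height, and its mass stays at most $J2^s$. ∎

### B.7 Proof of Theorem 4 and Corollary 1

**Lemma 3.** *Suppose that for every node at level $h$ and every bucket, the subtree of the node has a leaf good for that bucket with probability at least $p_0$. Then Algorithm 1 has expected Precision@$k$ at least $\vartheta p_0$.*

*Proof.* Each node at level $h$ corresponds to a pattern of $r$ signs. The beam $\mathcal B_h(x)$ consists of the $k$ nodes whose pattern matches $x$. Call a pair of a pattern and a bucket a *cell*. Below level $h$ the scores depend only on the bucket, so the final beam is constant on each cell.

Every beam node with a good leaf has a child of score $1$. Hence the number of beam nodes with a good leaf never decreases below level $h$. Its expectation at level $h$ is at least $kp_0$. Each good leaf in the final beam has mean relevance at least $\vartheta$ on the cell. ∎

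On topic data, route on the first $r$ signs and let the next $\log_2B$ signs define the bucket. Each cell then contains $v=Q/(2^rB)$ topics, where $v$ can be any power of two up to $Q/B$. The condition $kQ\le M$ ensures $h\le H$.

Take $\vartheta=1/v$. A leaf is then good exactly when its topic lies in the cell. Each node at level $h$ has $MBv/(kQ)$ leaves, and each is good with probability $v/Q$. Lemma 3 gives

$$\mathbb E[\text{Precision@}k]\ge\frac{1-e^{-uv^2}}{v}. \tag{12}$$

**Part (a).** If $u\ge1$, take $v=1$ to get $R\ge(1-1/e)kQ$.

If $u<1$, then $B<Q$, so $B=P/2$. Let $v$ be the least power of two with $v\ge u^{-1/2}$. This choice is allowed, because $kB\le M$ implies $u^{-1/2}\le Q/B$. Then

$$R\ge kQ\,\frac{(1-1/e)\sqrt u}{2}=\frac{1-1/e}{2\sqrt2}\sqrt{kMP}\ge\frac15\sqrt{kMP}.$$

**Part (b).** Take $v=1$ in (12). There are $kQ$ pairs of a level-$h$ node and a bucket. With probability at least $1-kQe^{-u}$, every pair has a good leaf. On this event all retrieved targets are relevant, so the regret is zero.

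On the same event, we claim that $g(x,n)=2\hat z_n(x;g)-1$ for every node $n$ appearing in (2). There are three cases.

1. The node lies at or above level $h$ and matches the signs of $x$ so far. Its score is $1$, and greedy descent ends at a leaf of topic $x$.
2. The node lies at or above level $h$ and is the mismatching child of a beam node. Its score is $-1$. Greedy descent ends at a good leaf of a different cell, whose topic differs from $x$.
3. The node lies below level $h$. Its score is $1$ exactly when its subtree has a leaf of topic $x$, and in that case greedy descent finds one.

Each term of (2) is therefore minimized over $[-1,1]$ by $g(x,n)$. ∎

**Proof of Corollary 1.** With $k=1$ and $P=2$, we have $u=M/Q^2\ge H$. The failure probability in Theorem 4(b) is at most $\sqrt M\,e^{-H}=o(1)$.

For a beam-oblivious procedure, take $s=\lceil H/4\rceil$ in (4). This gives

$$qR\le M^{-1/2+1/4+4/17+o(1)}=M^{-1/68+o(1)}.$$

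The number of targets relevant to an observation is binomial with mean at least $\sqrt M$. It exceeds $k$ with probability $1-o(1)$, so the optimal expected Precision@$m$ tends to one. ∎

### B.8 Proof of Theorem 5

**Beam-oblivious procedures.** A chi-square Chernoff bound gives

$$\Pr(\|w\|^2>10H)\le(10e^{-9})^{H/2}\le e^{-3H}.$$

The expected number of targets with such a large norm is therefore $o(1)$.

For the other targets, put $\gamma=c/10$. The logistic function at $z$ is at most $\min\{1,e^z\}\le e^{\gamma z}$, so

$$\mathbb E_x\,\eta(x,w)\le\exp\big(5\gamma^2H-\gamma cH\big)=e^{-c^2H/20}.$$

Apply Theorem 1 to the function $\eta(x,w)\,\mathbb I(\|w\|^2\le10H)$, as Section B.1 permits. The expected number of relevant targets retrieved is at most $e^{-c^2H/20}M^{o(1)}+o(1)=o(1)$.

**Algorithm 1.** Take $B=1$ and $r=\lfloor H/2\rfloor$. Fix a node at level $h$ with sign pattern $a$, and let $v=(a,0)/\sqrt r\in\mathbb R^H$, a unit vector. Among its $2^{(1/2+o(1))H}$ leaves, let $j$ maximize $w_j^\top v$. Draw $x$ conditionally on having sign pattern $a$.

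The asymptotics of Gaussian maxima and the law of large numbers give, in probability,

$$\frac{w_j^\top v}{\sqrt H}\to\sqrt{\ln2},\qquad\frac{x^\top v}{\sqrt H}=\frac{\sum_{i\le r}|x_i|}{\sqrt{rH}}\to\frac1{\sqrt\pi}.$$

The component of $w_j$ orthogonal to $v$ is still standard Gaussian and independent of $x$. Its inner product with $x$ has second moment at most $H$. Hence $w_j^\top x/H\to\sqrt{(\ln2)/\pi}>c$ in probability.

It follows that $\delta=1-\mathbb E\,\eta(x,w_j)$ tends to zero. By symmetry, $\delta$ is the same for every node. Take $\vartheta=1-\sqrt\delta$. By Markov's inequality, $j$ is good with probability at least $1-\sqrt\delta$. Lemma 3 then gives expected precision at least $(1-\sqrt\delta)^2\to1$. ∎
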